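# On the Stability of Secret Joint Plans: A Square-Root Threshold between Polynomial Time and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

Tennenholtz showed that, for fixed $k$, a two-agent plan whose deviations are all detected with delay at most $k$ can be synthesized in polynomial time. We ask how far this extends when the designer may draw the plan secretly and may miss a deviation with a fixed rational probability $\varepsilon<1$. Systems are deterministic and explicitly given, each agent has $a\ge3$ actions, and every change of action counts as a deviation.

Let $q$ be the largest integer with $q^2+q+1\le a$. For immediate detection and $\varepsilon<1/(q+1)$, secrecy is useless and synthesis remains polynomial. If $q$ is 1 or a prime power, this bound is exact: for $\varepsilon\ge1/(q+1)$ the problem is EXPTIME-complete under Tennenholtz's bound on plan length, and undecidable without it. For delay $k\ge1$ we locate the transition at $a^{-(k+1)/2}$, up to a factor $O(\sqrt k)$. For eventual detection, or with three agents, the hardness results hold for every rational $0<\varepsilon<1$.

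## 1 Introduction

A joint plan is *stable* when the agents who carry it out also supervise one another, so that a deviation by one shows up in the observations of the other. Tennenholtz (1997) introduced this notion for a designer who can punish deviators but does not know their utilities. He proved that finding a stable plan, of length at most the number of system configurations, is NP-complete. He also proved that the problem is polynomial if deviations must be detected within a fixed delay. Finally, he showed that even under incomplete information stable plans have short descriptions that can be checked quickly.

In that work the joint plan is public and detection is certain. A designer who can punish severely may need less. She can draw the plan at random, tell each agent only its own part, and accept a small chance of missing a deviation. Private recommendations of this kind go back to correlated equilibrium (Aumann 1974), and their value for monitoring is known in contract theory (Rahman 2012).

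For an illustration, suppose that two robots must each take one of three lanes, and that they sense nothing except a collision. If the assignment of lanes is public, either robot can switch to the free lane unnoticed. If the designer secretly assigns a uniformly random pair of distinct lanes, a robot that switches is caught with probability $1/2$.

One might expect a richer environment and a longer plan to allow a smaller miss probability. We show that they do not. Take any two-agent system with at most six actions per agent. If a secret plan catches each change of action immediately with probability greater than $1/2$, then a public plan catches each one with certainty, and such a plan can be found in polynomial time. Whether probability at least $1/2$ can be achieved, on the other hand, is undecidable.

More generally, let $q$ be the largest integer such that $q^2+q+1$ is at most the number $a$ of actions. The transition for immediate detection occurs exactly at miss probability $1/(q+1)$, provided that $q=1$ or a projective plane of order $q$ exists.

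| Actions per agent | 3–6 | 7–12 | 13–20 | 21–30 | 31–42 |
|---|---|---|---|---|---|
| Threshold | 1/2 | 1/3 | 1/4 | 1/5 | 1/6 |

For arbitrary $a$, our upper and lower bounds are both $(1+o(1))/\sqrt a$. The hardness results use deterministic systems with a known initial configuration. All the uncertainty in them is introduced by the designer herself.

Section 2 defines the setting. Section 3 shows that secrecy does not help below the threshold, and Section 4 proves the matching hardness result. Sections 5 and 6 show that the tractable range of positive $\varepsilon$ disappears for eventual detection and for three agents. Section 7 shows that, for immediate detection, the order $1/\sqrt a$ does not depend on what the agents are told.

## 2 The Computational Setting

We use the systems of Tennenholtz (1997). A *system* has finite sets $S_1,S_2$ of agent states, $B$ of environment states, and $A_1,A_2$ of actions. Its set of *configurations* is $C=S_1\times S_2\times B$. Its transition function $T:C\times A_1\times A_2\to C$ is given as a table, together with an initial configuration $c_0$ and a goal $C_g\subseteq C$. An agent sees only its own state. Throughout, $a\ge 2$ is a bound on $|A_1|$ and $|A_2|$, the delay $k\ge0$ is fixed, and $N=a^{k+1}$.

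A *joint plan* of length $\ell$ is a pair $P=(u,v)$ of action sequences. It generates the run $c_{t+1}=T(c_t,u_t,v_t)$ for $0\le t<\ell$. It is *successful* if $c_\ell\in C_g$, and *efficient* if in addition $\ell\le|C|$.

**Definition 2.1:** The *script* of an agent in $P$ consists of its actions and its states along the run of $P$. We write $x$ for the script of agent 1 and $y$ for that of agent 2. A *lottery* is a finitely supported probability distribution on successful joint plans. It is *efficient* if all plans in its support are efficient.

The lottery is public. The designer draws a plan from it and gives each agent its script. An agent reports a deviation when it sees a state that differs from its script.

A *deviation at time $t<\ell$* from a script follows the script before time $t$ and takes a different action at time $t$. Its later actions may be any function of the states the agent has seen. Fixing $t$ in advance loses nothing, because an obedient agent sees nothing that is not in its script. The deviation *escapes* in $P$ if the other agent, acting as in $P$, sees its scripted states up to time $\min(t+k+1,\ell)$.

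**Definition 2.2:** A successful joint plan is *$k$-stable* if no deviation escapes in it. A lottery is *$(k,\varepsilon)$-stable* if, for each agent, each of its scripts of positive probability, and each deviation from that script,
$$\Pr[\text{the deviation escapes}\mid\text{the script}]\le\varepsilon .$$

Two conventions are built into this definition. Detection must occur by the end of the plan, and every change of action counts as a deviation. The second follows the wording of Tennenholtz's Definition 5.1, although his footnote 6 exempts changes that leave the configuration unaffected. The two readings agree when the environment records the last joint action, as the systems in our hardness proofs can be made to do. Our positive results are stated for the reading above.

A deviation is *simple* if its first $\min(k+1,\ell-t)$ actions form a fixed word. We identify it with $t$ and that word, so there are at most $N$ simple deviations at each time. If some deviation at time $t$ escapes in a given plan, then a simple one does.

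A shortest $k$-stable plan can be found in polynomial time by the graph search of Tennenholtz's Theorem 5.2. Under our conventions the search is as follows. A vertex is a configuration with a list of at most $k+1$ joint actions, such that every deviation at the first of them is detected by the end of the list. An edge executes and removes the first joint action, and may append a new one if the list was full. We search for a shortest path from a vertex with configuration $c_0$ to a goal configuration with an empty list.

## 3 When Secrecy Does Not Help

An agent can be uncertain about its partner's actions only if several of them fit its script. Each such alternative is a deviation that it would miss. Yet without uncertainty, the agent knows which of its own deviations would be missed. The results of this section quantify this conflict.

Let $\tau_i=\tau_i(P)$ be the first time at which agent $i$ has a deviation that escapes in $P$, and let $\tau_i=\infty$ if there is none.

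**Lemma 3.1:** *Let $P=(u,v)$ and $P'=(u',v)$ give agent 2 the same script $y$. If $u$ and $u'$ first differ at time $t$, then the simple deviation that follows $u'$ from time $t$ escapes in $P$. Moreover, $\tau_1(P)=\tau_1(P')$.*

*Hence $y$ determines $\tau_1$ and the actions of agent 1 before time $\tau_1$. The same holds with the agents exchanged.*

**Proof:** Playing $u'$ against $v$ shows agent 2 the states in $y$. This proves the first claim, and by symmetry $t\ge\max(\tau_1(P),\tau_1(P'))$.

Suppose that $\tau_1(P)<\tau_1(P')$. Then $u$ and $u'$ agree up to and including time $\tau_1(P)$. A simple deviation that escapes in $P$ at that time is therefore also a deviation in $P'$. It generates the same run there and is compared with the same script $y$. So it escapes in $P'$, a contradiction. The opposite inequality is excluded in the same way. ∎

**Lemma 3.2:** *Consider a $(k,\varepsilon)$-stable lottery with $\varepsilon<1$. In each plan of its support, either $\tau_1=\tau_2=\infty$, or both are finite and $|\tau_1-\tau_2|\le k$. If the second case has positive probability, conditioning on it gives a $(k,\varepsilon)$-stable lottery.*

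**Proof:** Suppose that $\tau_1$ is finite and $\tau_2>\tau_1+k$. By Lemma 3.1, the script $x$ determines all actions up to and including time $\tau_1+k$. A deviation that escapes at time $\tau_1$ then escapes in every plan with script $x$, contrary to $\varepsilon<1$. Together with the symmetric argument, this proves the first claim.

Since $x$ determines $\tau_2$ and $y$ determines $\tau_1$, each script determines which case holds. Conditioning on the second case therefore leaves the distribution given any remaining script unchanged. ∎

**Theorem 3.3:** *Let $m\ge1$ be an integer, let $a\le m^2+m$, and let $\varepsilon<1/m$. Every plan in the support of a $(0,\varepsilon)$-stable lottery is 0-stable.*

**Proof:** Suppose not. By Lemma 3.2 we may assume that every plan in the support has $\tau_1=\tau_2<\infty$. Call this time $\tau$. Either script determines $\tau$ and $c_\tau$.

Let $V(x)$ be the set of values of $v_\tau$ among supported plans with script $x$. Define $U(y)$ in the same way for $u_\tau$. Let $Z(P)$ be the set of actions other than $u_\tau$ with which agent 1 escapes at time $\tau$. This set is nonempty, and it is determined by $x$ and $v_\tau$.

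For each $b\in V(x)$ there is thus one action that escapes whenever the script is $x$ and $v_\tau=b$. Therefore
$$\Pr[v_\tau=b\mid x]\le\varepsilon<1/m. \tag{1}$$
It follows that $|V(x)|\ge m+1$, and symmetrically $|U(y)|\ge m+1$. By Lemma 3.1, $Z(P)$ contains $U(y)\setminus\{u_\tau\}$, so
$$|Z(P)|\ge|U(y)|-1\ge m. \tag{2}$$

Summing the stability condition over the alternative actions of agent 1 gives
$$\mathbb E\,|Z(P)|\le(a-1)\varepsilon<m+1 .$$
By (2), some $y$ has $|U(y)|=m+1$. By symmetry, some $x$ has $|V(x)|=m+1$.

Fix such an $x$. The values in $V(x)$ give $m+1$ sets $Z(P)$, each of size at least $m$. These sets lie among at most $a-1<m(m+1)$ actions, so two of them share an action. The corresponding two values of $v_\tau$ have total probability at most $\varepsilon$ given $x$. Applying (1) to the other $m-1$ values gives $1\le m\varepsilon$, a contradiction. ∎

**Theorem 3.4:** *Let $k\ge1$ and $\varepsilon\le 1/\big(3\sqrt{(k+1)N}\big)$. Every plan in the support of a $(k,\varepsilon)$-stable lottery is $k$-stable.*

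**Proof:** Suppose not. By Lemma 3.2 we may assume that $\tau_1$ and $\tau_2$ are always finite and differ by at most $k$. Let the *prefix* of a plan be its sequence $v$ up to and including time $\min(\tau_2+k,\ell-1)$. Let $V(x)$ now be the set of prefixes of supported plans with script $x$.

If $\tau_1\le\tau_2$ in a plan, then a simple deviation that escapes in it at time $\tau_1$ also escapes in every plan with the same $x$ and the same prefix. That prefix has probability at most $\varepsilon$ given $x$. Hence
$$\Pr[\tau_1\le\tau_2]\le\varepsilon\,\mathbb E\,|V(x)| .$$

Now fix a supported plan $P$ with scripts $x,y$. By Lemma 3.1, each element of $V(x)$ other than the prefix of $P$ gives a simple deviation of agent 2 that escapes in $P$. This deviation starts at a time $t\in[\tau_2,\tau_2+k]$. Since $t+k\ge\tau_2+k$, it specifies all the rest of that element. Different elements therefore give different deviations.

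All these deviations start in $[\tau_1-k,\tau_1+2k]$, an interval determined by $y$. At most $(3k+1)N$ simple deviations start there, and each escapes with probability at most $\varepsilon$ given $y$. Thus $\mathbb E\,|V(x)|\le1+(3k+1)N\varepsilon$, and
$$\Pr[\tau_1\le\tau_2]\le\varepsilon+(3k+1)N\varepsilon^2<\tfrac16+\tfrac13=\tfrac12 .$$
Symmetrically $\Pr[\tau_2\le\tau_1]<1/2$, which is impossible. ∎

In the range of either theorem, a $(k,\varepsilon)$-stable lottery exists exactly when a $k$-stable plan exists, and likewise for efficient ones. The graph search of Section 2 then solves the synthesis problem.

## 4 The Intractability of Secret Plans

A *plane of order $q$* has $q^2+q+1$ points and equally many lines. Each point is on $q+1$ lines and each line has $q+1$ points. Two distinct points lie on exactly one line, and two distinct lines meet in exactly one point. Planes exist for every prime power $q$. We also admit the triangle, with $q=1$, which is the example of the three lanes.

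**Theorem 4.1:** *Fix $a$, $k$, a plane of order $q$ with $q^2+q+1\le a^{k+1}$, and a rational $\varepsilon$ with $1/(q+1)\le\varepsilon<1$. For two-agent systems with $a$ actions per agent:*

1. *The existence of a $(k,\varepsilon)$-stable lottery is undecidable. It is complete for the recursively enumerable sets.*
2. *The existence of an efficient $(k,\varepsilon)$-stable lottery is EXPTIME-complete.*

The plane will let the designer send a message to the environment, through the agents' actions, without disclosing it to either agent. The environment then shows each agent one configuration of a Turing machine. An agent can be kept honest only by the possibility that its partner was shown the next configuration. The partner must be kept honest in the same way, so the lottery has to contain an entire computation.

### 4.1 Computations as closed sets

Let $M$ be an alternating one-tape Turing machine, started on a blank tape in configuration $\gamma_0$. Every non-halting configuration is existential or universal and has two transitions, numbered 0 and 1, which may coincide. We say that $M$ *accepts within $n$* if it has an accepting computation tree that uses at most $n$ cells and has depth less than $2^n$. Thus $M$ accepts if and only if it accepts within some $n$.

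A word of length $n$ over a two-track alphabet $\Gamma$ can encode a pair $(\gamma,\theta)$. Here $\gamma$ is a machine configuration on $n$ cells, and $0\le\theta<2^n$ is a binary counter with its least significant bit first. For $d\in\{0,1\}$, define a relation $\to_d$ between encodings of equal length.

- For $\theta<2^n-1$, let $(\gamma,\theta)\to_d(\gamma',\theta+1)$ in each of three cases: $\gamma$ is universal and transition $d$ gives $\gamma'$; $\gamma$ is existential and either transition gives $\gamma'$; $\gamma$ is accepting and $\gamma'=\gamma$.
- For accepting $\gamma$, let $(\gamma,2^n-1)\to_d(\gamma_0,0)$.

Each relation can be checked by reading the two words in parallel, while remembering a bounded number of letters and flags. It is therefore recognized by a deterministic automaton over $\Gamma\times\Gamma$ that can be built from $M$ in polynomial time.

Call a set $X$ of words *closed* if it is finite and nonempty, and each of its words has both a $\to_0$-successor and a $\to_1$-successor in $X$.

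**Lemma 4.2:** *If $M$ accepts within $n$, there is a closed set of words of length $n$. If there is a closed set, then $M$ accepts.*

**Proof:** For the first claim, take all $(\gamma,\theta)$ such that $\gamma$ has an accepting tree on $n$ cells of depth at most $2^n-1-\theta$. This set contains $(\gamma_0,0)$. If $\theta<2^n-1$, the required successors come from the children of $\gamma$ in its tree, or from $\gamma$ itself when it is accepting. If $\theta=2^n-1$, then $\gamma$ is accepting and the successor is $(\gamma_0,0)$.

Conversely, restrict a closed set to one length $n$ that occurs in it. Each member with counter $2^n-1$ is accepting, since it has a successor. By downward induction on the counter, the configuration of every member has an accepting tree. Following successors from any member eventually leads to $(\gamma_0,0)$, so $M$ accepts. ∎

### 4.2 The system

We construct a system $\mathcal S_M$. Put $m=q+1$, and fix positive integers $r\le L$ such that $\rho=r/L$ satisfies
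$$\tfrac34\rho\le\varepsilon<\rho .$$

The incidence graph of the plane is bipartite and $m$-regular, so it is a disjoint union of $m$ perfect matchings. Label these by the elements of $\mathbb Z_m$. The *color* of an incident point–line pair is the label of its matching.

**Rounds.** Time is divided into rounds of $k+1$ steps. The actions of an agent during a round form its *move*, and the environment stores unfinished moves. Number the moves $0,\dots,N-1$. The first $q^2+q+1$ moves of agent 1 also name the points, and those of agent 2 name the lines.

The states of each agent are the letters of $\Gamma$, *blank*, and *alarm*. Both agents are in state *blank* except as specified below. An alarm is raised only at the end of a round. It puts both agents permanently in state *alarm*.

**The message phase.** In each round of this phase, the two moves must name an incident point and line. Otherwise an alarm is raised. The rounds are grouped in consecutive pairs, and each pair yields a *digit*, the sum of its two colors in $\mathbb Z_m$.

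The environment decodes the digits into symbols by an injective code of fixed length $g=O(\log|\Gamma|)$. It expects a *message*
$$(i,d,h),\ (\xi_1,\eta_1),\ \dots,\ (\xi_n,\eta_n),\ \#$$
where $n\ge1$ is arbitrary, $i\in\{1,2\}$, $d\in\{0,1\}$, $h\in\mathbb Z_L$, and $\xi_t,\eta_t\in\Gamma$. It remembers the header $(i,d,h)$. When a pair $(\xi_t,\eta_t)$ is completed, agent 1 enters state $\xi_t$ and agent 2 enters state $\eta_t$, for one step. We call $\xi$ and $\eta$ the *words* of the two agents.

The message is *valid* if $i=1$ and $\xi\to_d\eta$, or if $i=2$ and $\eta\to_d\xi$. The environment checks this with the automata of Section 4.1. It raises an alarm on a malformed or invalid message.

**The test phase.** After a valid message there are $4L$ further rounds, indexed in a fixed order by the triples $(j,e,s)\in\{1,2\}\times\{0,1\}\times\mathbb Z_L$. Test $(j,e,s)$ is *unguarded* if
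$$(j,e)\ne(i,d)\qquad\text{and}\qquad (s-h)\bmod L<r .$$

If both agents make move 0, the test is passed. If the test is unguarded, agent $j$ makes move 1, and the other agent makes move 0, then the environment silently marks the run as *spoiled* and continues. In every other case an alarm is raised.

After the last test the configuration stays fixed. The goal is to have completed the tests with no alarm and with the run unspoiled.

The environment stores unfinished moves, one color, fewer than $g$ digits, the header, an automaton state, and boundedly many flags and bounded counters. Hence $\mathcal S_M$ can be built in polynomial time. It does not depend on $n$.

### 4.3 Correctness

**Lemma 4.3:** *Suppose that $M$ does not accept. For every lottery in $\mathcal S_M$ there are a script of positive probability and a deviation from it such that, given this script:*

1. *The deviation always prevents the goal.*
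2. *With probability at least $\rho$, the other agent sees its scripted states throughout the plan.*

**Proof:** Every successful plan carries a valid message and prescribes move 0 in all tests. Let $X$ be the set of words shown to either agent in the supported plans. It is finite and nonempty, and by Lemma 4.2 it is not closed. Choose $w\in X$ and $e\in\{0,1\}$ such that $w$ has no $\to_e$-successor in $X$.

Fix an agent $j$ and a script of positive probability in which its word is $w$. Every supported plan with this script has $(i,d)\ne(j,e)$, because otherwise the other agent's word would be a $\to_e$-successor of $w$ in $X$. In each such plan, exactly $r$ of the $L$ tests $(j,e,s)$ are therefore unguarded. By averaging, some fixed one of these tests is unguarded with probability at least $\rho$ given the script.

The script determines when this test takes place. Let agent $j$ make move 1 in it and follow its script otherwise. If the test is unguarded, the run is spoiled and the other agent sees no change. If not, an alarm is raised. The goal is missed in both cases. ∎

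**Lemma 4.4:** *Suppose that $M$ accepts within $n$. Then $\mathcal S_M$ has a lottery, with plans of length $(k+1)\big(2g(n+2)+4L\big)$, that has the following property. Given any script, every deviation from it causes an alarm at the end of the round in which it starts with probability at least $1-\varepsilon$. In particular, the lottery is $(k,\varepsilon)$-stable.*

**Proof:** Take a closed set $X$ of words of length $n$, and choose maps $f_0,f_1:X\to X$ with $w\to_d f_d(w)$. Let $\pi$ be a stationary distribution of the Markov chain that applies $f_0$ or $f_1$ with equal probability.

*The message.* Draw $\sigma$ from $\pi$ and draw $i,d,h$ uniformly, all independently. Give agent $i$ the word $\sigma$ and the other agent the word $f_d(\sigma)$. The resulting message is valid.

By stationarity, agent $j$ receives a word $w$ with probability $\pi(w)$. The probability that it receives $w$ and that $(i,d)=(j,e)$ is $\pi(w)/4$. Since $h$ is independent of everything else,
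$$\Pr[\text{test }(j,e,s)\text{ is unguarded}\mid\text{agent }j\text{ has word }w]=\tfrac34\rho\le\varepsilon. \tag{3}$$

*The moves.* For each digit of the message, independently, choose a uniformly random pair of colors whose sum is that digit. Each individual color is then uniform and independent of the message. For each round of the message phase, independently, choose a uniformly random incident pair of the required color. In the test phase prescribe move 0.

Each color class is a perfect matching. So, given the message and all the colors, the points are independent and uniform. The sequence of points is therefore independent of the message and the colors taken together.

The script of agent 1 carries exactly the information in its word and its sequence of points. Consequently, conditioning the message and the colors on its script is the same as conditioning them on its word. The same holds for agent 2, with lines in place of points. It follows that (3) holds given the whole script of agent $j$. It also follows that each individual color is uniform given either script.

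*The deviations.* Fix a script and a deviation, and consider the round in which the deviation starts. The agent learns nothing during this round, so its move is a fixed move different from the prescribed one.

Suppose that the round is in the message phase, and that agent 1 should name the point $p$. Since the color is uniform, the line of agent 2 is uniform among the $m$ lines through $p$. A move that names no point causes an alarm. A point $p'\ne p$ lies on exactly one of those lines, so it avoids the alarm with probability $1/m\le\varepsilon$. The argument for agent 2 is the same, with points and lines exchanged.

Suppose that the round is test $(j,e,s)$. The alarm is avoided only if the deviator is agent $j$, its move is 1, and the test is unguarded. By (3) this has probability at most $\varepsilon$.

Finally, a round in which a deviation starts at time $t$ ends by time $t+k+1$, and it ends within the plan. ∎

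**Proof of Theorem 4.1:** Since $\rho>\varepsilon$, Lemmas 4.3 and 4.4 show that $\mathcal S_M$ has a $(k,\varepsilon)$-stable lottery if and only if $M$ accepts. Acceptance on a blank tape is complete for the recursively enumerable sets. This gives the hardness in part 1.

For part 2 we use the theorem that alternating polynomial space equals EXPTIME (Chandra, Kozen, & Stockmeyer 1981). Fix an alternating polynomial-space machine for an EXPTIME-complete language. Given an input, let $M$ write that input and then run this machine. If $M$ accepts, it has an accepting tree whose depth is at most the number of its configurations within the space bound. So it accepts within some $n$ that is polynomial in the input length and can be computed in advance. Add unreachable environment states to $\mathcal S_M$ until $|C|$ is at least the length in Lemma 4.4. An efficient $(k,\varepsilon)$-stable lottery now exists if and only if $M$ accepts.

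For the upper bounds, fix a length bound and introduce a variable $p_P\ge0$ for each successful plan within it. Require $\sum_P p_P=1$. Stability is expressed by the linear inequalities
$$\sum_{P\text{ with the given script}}p_P\big(\mathbf 1[\text{the deviation escapes in }P]-\varepsilon\big)\le0,$$
one for each script and deviation. Only the first $k+1$ decisions of a deviation matter, and they form a decision tree of polynomial size. With length bound $|C|$, this linear program has exponential size and can be solved in exponential time. Trying all length bounds in turn shows that the unrestricted problem is recursively enumerable. ∎

### 4.4 The threshold

Fix $a$, $k$ and a rational $0\le\varepsilon<1$. Call this case *easy* if both existence problems of Theorem 4.1 are solvable in polynomial time. Call it *hard* if both conclusions of that theorem hold.

**Theorem 4.5:** *Consider two-agent systems with $a$ actions per agent.*

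1. *Let $k=0$ and $a\ge3$, and let $q$ be the largest integer with $q^2+q+1\le a$. Every $\varepsilon<1/(q+1)$ is easy. If a plane of order $q$ exists, every $\varepsilon\ge1/(q+1)$ is hard.*
2. *For $k=0$ and $a\to\infty$, the easy range extends to $(1-o(1))/\sqrt a$, and the hard range begins by $(1+o(1))/\sqrt a$.*
3. *For $k\ge1$ and $a\ge2$, every $\varepsilon\le a^{-(k+1)/2}/(3\sqrt{k+1})$ is easy, and every $\varepsilon\ge2a^{-(k+1)/2}$ is hard.*

**Proof:** The choice of $q$ gives $a\le(q+1)^2+(q+1)$. Part 1 follows from Theorem 3.3 with $m=q+1$, and from Theorem 4.1.

For part 2, note that $q\sim\sqrt a$. Apply Theorem 4.1 with the largest prime not exceeding $q$, which is $(1-o(1))q$ by the prime number theorem.

The easy half of part 3 is Theorem 3.4. For the hard half, take the largest $q\in\{1,2,4,\dots\}$ with $q^2+q+1\le N$. Then $(2q+1)^2>N$, so $1/(q+1)<2/\sqrt N$ and Theorem 4.1 applies. ∎

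In the hard range, the time hierarchy theorem rules out a polynomial algorithm for efficient lotteries, with no complexity assumption. The analogue of Tennenholtz's Theorem 6.1 also fails unless NP = EXPTIME: efficient stable lotteries cannot always be given polynomial-size descriptions that are verifiable in polynomial time. Without the efficiency requirement, no computable function of the system size bounds the plan length that a stable lottery may need. Such a bound, together with the linear program above, would decide existence.

## 5 Eventual Detection

Tennenholtz's basic notion of stability sets no deadline, and concerns only deviations that prevent the goal. Its probabilistic counterpart is the following.

**Definition 5.1:** A lottery is *eventually $\varepsilon$-stable* if, for every script of positive probability and every deviation from it, the following holds given that script:
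$$\Pr[\text{the goal is missed and the other agent sees only its scripted states}]\le\varepsilon\Pr[\text{the goal is missed}].$$

For efficient lotteries and $\varepsilon=0$, this says that every supported plan is stable in Tennenholtz's sense. Existence is then in NP. Any positive tolerance changes the complexity.

**Theorem 5.2:** *Fix a rational $0<\varepsilon<1$. For two agents with two actions each, the existence of an eventually $\varepsilon$-stable lottery is undecidable, and the existence of an efficient one is EXPTIME-hard.*

**Proof:** Choose a prime $q$ with $1/(q+1)\le\varepsilon$, and then $k$ with $2^{k+1}\ge q^2+q+1$. Build $\mathcal S_M$ with these parameters and $a=2$.

If $M$ does not accept, Lemma 4.3 shows that no lottery is eventually $\varepsilon$-stable. If $M$ accepts, take the lottery of Lemma 4.4 and fix a script and a deviation. Let $\alpha$ be the probability that the goal is missed without detection, and let $\beta$ be the probability that it is missed with detection. An alarm is seen by both agents and prevents the goal, so $\beta\ge1-\varepsilon$ and $\alpha\le\varepsilon$. Hence $(1-\varepsilon)\alpha\le\varepsilon\beta$, that is, $\alpha\le\varepsilon(\alpha+\beta)$. The two reductions in the proof of Theorem 4.1 now apply. ∎

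## 6 Three Agents

Tennenholtz notes that his results extend to any constant number of agents. The tractable range of Section 3 does not. With three agents, say that a deviation escapes if both other agents see their scripted states until the deadline.

**Theorem 6.1:** *Fix a rational $0<\varepsilon<1$. For three agents with two actions each, the existence of a $(0,\varepsilon)$-stable lottery is undecidable, and the existence of an efficient one is EXPTIME-complete.*

**Proof:** We modify $\mathcal S_M$. Rounds are single steps, and digits are bits. Agent 3 sees only *blank* or *alarm*. In each test, an alarm is raised if it does not play 0.

In the message phase, an alarm is raised unless the three actions have sum 0 modulo 2. Two consecutive legal steps thus have the form
$$(\alpha_1,\ \alpha_2,\ \alpha_1+\alpha_2),\qquad(\beta_1,\ \beta_2,\ \beta_1+\beta_2).$$
Let them yield the digit $\alpha_1+\beta_2$. Lemma 4.3 holds with the same proof.

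In Lemma 4.4, encode each digit by choosing $\alpha_1,\alpha_2,\beta_1,\beta_2$ uniformly subject to its value, independently for different digits. For each agent, its two actions and the digit are linearly independent forms in these four bits. Its action sequence is therefore independent of the message, and (3) again holds given the script. Every unilateral deviation in the message phase violates the parity condition and is detected at once.

The reductions and the upper bound are as in Theorem 4.1. ∎

## 7 Other Ways of Informing the Agents

A script tells an agent in advance what it should observe. The designer might prefer to withhold this, or to add other information. We show that, for two agents and immediate detection, such freedom changes the threshold by at most a factor $\sqrt2+o(1)$ as $a\to\infty$.

A *scheme* is a finitely supported distribution on pairs of private *briefings*. Each briefing determines its recipient's action sequence, and the two sequences always form a successful plan. The *view* of an agent consists of its briefing and its states so far. The agent detects a deviation when its view has probability zero under obedience.

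The scheme is *$\varepsilon$-stable* if, given any view of positive probability before the end of the plan, each unprescribed action goes undetected at the next step with probability at most $\varepsilon$.

The hardness in Theorem 4.1 for $k=0$ carries over to schemes. Scripts are a special case of briefings, so Lemma 4.4 applies. Lemma 4.3 applies because an agent has seen its word before the tests begin. Given the word $w$, some test is unguarded with probability at least $\rho$, and by averaging the same holds given some view at the time of that test.

**Theorem 7.1:** *If $\varepsilon+(a-1)\varepsilon^2<1/2$, then every $\varepsilon$-stable scheme for two agents gives positive probability to a 0-stable plan.*

**Proof:** Call a step *clean* if any change of action by either agent would change the next state of the other. Let $Q$ be a longest sequence of clean steps that begins some plan of the scheme, and let $t$ be its length. If $Q$ is itself a plan of the scheme, we are done. Suppose that it is not.

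Suppose that an outcome begins with $Q$. Then so does every outcome that gives one of the agents the same view at time $t$. Indeed, the first difference in the other agent's actions would have changed this view. We may therefore condition on $Q$ without changing the distribution given any of these views.

By the maximality of $Q$, the step at time $t$ is now never clean. Without loss of generality, with probability at least $1/2$ agent 1 has an alternative action that leaves the next state of agent 2 unchanged.

For a view $x$ of agent 1, let $V(x)$ be the set of actions that agent 2 may be prescribed at time $t$. Each $b\in V(x)$ against which agent 1 has such an alternative has probability at most $\varepsilon$ given $x$. Hence $1/2\le\varepsilon\,\mathbb E\,|V(x)|$.

On the other hand, every action in $V(x)$ gives agent 1 a next view of positive probability, and so goes undetected. Stability against agent 2 yields $\mathbb E\,|V(x)|-1\le(a-1)\varepsilon$. Together these inequalities contradict the hypothesis. ∎

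## 8 Discussion

We have determined how far the polynomial synthesis of $k$-stable plans extends to secret plans with uncertain detection. For immediate detection the answer is exact whenever the relevant plane exists, and asymptotically exact in general. For each fixed delay it is exact up to a constant factor.

The square-root phenomenon has a precedent in authentication. Gilbert, MacWilliams, and Sloane (1974) showed that the probability of deception is at least the inverse square root of the number of keys, and attained this bound using projective planes. Secret sharing with detection of cheaters was introduced by Tompa and Woll (1988). Ogata, Kurosawa, and Stinson (2006) gave lower bounds for it, and optimal schemes based on planar difference sets. Our message phase borrows these ideas, and Section 6 uses linear secret sharing in the manner of Shamir (1979). Those works concern the protection of a single message or secret. Section 3 applies to arbitrary systems and to plans of any length, and it shows that below the threshold every plan used is already stable when made public.

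Undecidability under partial information goes back to Peterson and Reif (1979). Showing two agents consecutive rows of a computation, so that a constraint propagates along indistinguishable plays, is the method of the consensus games of Berwanger and van den Bogaard (2015). There an external player supplies the uncertainty. Here the designer must create it through actions that are themselves subject to deviation. That a monitor can be disciplined by secret recommendations to the monitored party is a theme of Rahman (2012).

The closest undecidability result about detection is that of Berwanger and Ramanujam (2017). Their goal is common knowledge of the deviator's identity, and their reduction uses four players. Randomization is also known to make constrained Nash equilibrium problems undecidable in multiplayer games with numerical payoffs (Ummels & Wojtczak 2011). Theorem 4.1 needs only two agents and no payoffs, and it asks only that a deviation be noticed.

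Two gaps remain. When no plane of the required order is available, we do not know the exact threshold for immediate detection. The first such case is $43\le a\le56$, where $\varepsilon<1/7$ is easy and $\varepsilon\ge1/6$ is hard. For growing delay, the bounds of Theorem 4.5 differ by a factor of order $\sqrt k$.
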